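\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\allowdisplaybreaks

\begin{document}
\title{A Hierarchy of Risk Certificates with\\ Optimal Convergence Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruling out a class of Lipschitz decoders requires a lower bound on its optimal
population mean squared error (MSE). Kumar and Kargaran obtain a nondecreasing
hierarchy of such bounds from least-squares fits to blocks of $b$ observations.
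In feature dimension $d\geq3$, their bounds miss the optimal risk by order
$b^{-1/d}$, even when the target is a fair coin. We construct bounded block
scores whose expectations are also nondecreasing, valid for every distribution,
and convergent on every compact metric feature space. On $[0,1]^d$, their error
has a polynomially smaller order whenever the regression function is H\"older
continuous. If that function is an admissible decoder and the feature density is
bounded, the error is $b^{-1/2}+b^{-2/d}$ up to logarithms. The associated lower
confidence bound is distribution-free and uses no smoothness or density
parameter. Matching lower bounds show that it attains the best possible
convergence exponent in six models simultaneously. For Lipschitz regression
functions, arbitrary feature distributions, and $d\geq5$, this exponent is
$(d+2)/d^2$. The improvement is asymptotic, and the constants are not optimized.
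\end{abstract}

\section{Introduction}
Suppose that a target $Y$ must be predicted from a fixed feature vector $U$ by a
Lipschitz decoder. To show that no such decoder meets an accuracy requirement,
one needs a lower bound on the optimal class risk $R^*$. The minimum empirical
risk provides one, but it is lowered by whatever noise the class can fit. For
example, let $U$ be uniform on $[0,1]^d$ and let $Y$ be an independent fair coin,
so that $R^*=1/4$. Among $b$ observations, a typical feature lies at distance
$b^{-1/d}$ from its nearest neighbor. A decoder can move each prediction toward
its target by an amount of this order, and the empirical risk falls accordingly.
However, the sample also contains pairs at distances as small as $b^{-2/d}$.
Their targets are uncorrelated, which is evidence that the fitted fluctuations
are absent from the population. We turn this evidence into risk bounds that are
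valid for every distribution.

\emph{The existing hierarchy.}
Let $T_b$ be the minimum total squared error on $b$ independent and identically
distributed (iid) observations, divided by $b-1$, and let $\cW_b=\E T_b$. The
main theorem of \citet{kk} states that $\cW_2\leq\cW_3\leq\cdots\leq R^*$, with
convergence to $R^*$ on compact metric spaces. On the cube, their covering bound
gives an error of order $(\log b/b)^{1/(d+2)}$. For $d\geq3$, the exact
worst-case order is $b^{-1/d}$, and it is already attained in the example above
(Proposition~\ref{prop:old}). A faster rate therefore requires different scores.

\emph{The new hierarchy.}
Theorem~\ref{thm:hierarchy} provides bounded scores $S_b$ whose expectations
$\cV_b=\E S_b$ satisfy, for every distribution on a compact metric feature space,
\[
\cV_2\leq\cV_3\leq\cdots\leq R^*,\qquad
\cV_b\geq\cW_b-4\sqrt{\log b/b}.
\]
On the cube, $R^*-\cV_b$ is at most of order $b^{-\gamma}$ up to logarithms,
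where $\gamma$ is given in Table~\ref{tab:rates}. Every exponent in the first two
rows exceeds $1/d$. The second row allows the regression function to violate the
decoder constraint.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lcc@{}}
\toprule
Regression function & Bounded feature density & Arbitrary feature distribution\\
\midrule
Admissible & $\min\{\frac12,\frac2d\}$ & $\min\{\frac12,\frac{d+2}{d^2}\}$\\
$\beta$-H\"older, $0<\beta\leq1$ & $\frac{1+\beta}{d+2\beta}$ &
$\min\{\frac{1+\beta}{d+2\beta},\frac{d+2\beta}{d^2}\}$\\
Unrestricted & $\frac1d$ & $\frac1d$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents $\gamma$ for distribution-free lower confidence bounds
on $R^*$, with features in $[0,1]^d$ and $d\geq3$. The hierarchy $\cW_b$ has
exponent $1/d$ in all six models.}
\label{tab:rates}
\end{table}

\emph{Calibration and optimality.}
The scores are built from a lower confidence bound with the same exponents
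(Theorem~\ref{thm:certificate}). The conditions in the table govern only its
accuracy; its coverage holds without them. Theorem~\ref{thm:limits} shows that
no distribution-free lower confidence bound has a larger exponent in any of the
six models.

\section{Related Work}

\emph{Lower bounds on optimal class risk.}
The hierarchy of \citet{kk} refines the monotone sample-average bounds of
\citet{mak}. Bagging these bounds reduces their variability while retaining the
expectation of an empirical minimum \citep{lam}. \citet{muller} show that a
distribution-free bound from $N$ observations can rarely exceed the minimum
empirical risk on many more than $N^2$ observations. They also show that what is
attainable between $N$ and $N^2$ depends on the class, using piecewise constant
and linear predictors as examples. We determine the attainable exponents for
Lipschitz decoders. Repeated features are also used for distribution-free
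inference by \citet{leebarber}, who study the conditional mean.

\emph{Lipschitz regression and residual variance.}
The order $b^{-1/d}$ for Lipschitz classes is classical \citep{luxburg}.
\citet{wang} proves that it is the worst-case prediction risk of Lipschitz least
squares for $d\geq3$, and that averaging in bins before fitting gives the minimax
rate. Differences between neighboring targets are a standard way to estimate
residual variance \citep{devroye,aronow}. These accuracy guarantees assume a
smooth regression function. A certificate must also remain valid when the
regression function has structure below the spacing of the sample.

\emph{Distribution testing.}
We detect such structure by counting collisions in nested partitions, an idea
from Wasserstein testing \citep{doba}; see \citet{leekimpark} for sharp testing
rates. Our cell weights follow the flattening method of \citet{dk}, and the use
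of two independent pilot fits follows the double cross-fitting of \citet{newey}.
We combine these devices with a cyclic neighbor rule whose variance is controlled
under every feature distribution.

\emph{Optimal transport and moment matching.}
Appendix~\ref{app:entropy} adapts the use of semiconcave dual potentials by
\citet{chizat} and \citet{manole}. \citet{kato} study how the related transport
rates depend on separation. Our lower bounds use moment matching \citep{lepski}.
The exponents $1/d$ and $(1+\beta)/(d+2\beta)$ are known for estimating
Wasserstein distances \citep{nwr,liang}, and hiding light atoms among heavy ones
is familiar from closeness testing \citep{batu}. We are not aware of an earlier
occurrence of the exponent $(d+2\beta)/d^2$ in these problems.

\section{Prediction Risk and the Accuracy of Block Minima}
\label{sec:setup}

\emph{Risk and certificates.}
Let $(\cU,\rho)$ be a compact metric space and let $P$ be a law of
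$(U,Y)\in\cU\times[0,1]$. Other bounded target intervals reduce to this one by
rescaling. Write $\mu$ for the law of $U$ and $m(u)=\E[Y\mid U=u]$. For
$\kappa>0$, let $\cG$ be the class of $\kappa$-Lipschitz functions from $\cU$ to
$[0,1]$, and define
\[
R(g)=\E(Y-g(U))^2,\qquad R^*=\min_{g\in\cG}R(g),\qquad
a_b=\min_{g\in\cG}\frac1b\sum_{i=1}^b(Y_i-g(U_i))^2.
\]
The minima exist by the Arzel\`a--Ascoli theorem. Fix a population minimizer
$g^*$. A \emph{level-$\alpha$ certificate} is a possibly randomized statistic $L$
of $N$ iid observations such that $\Pr(L\leq R^*)\geq1-\alpha$ under every $P$.

We use two results of \citet{kk}. First, $T_b=ba_b/(b-1)$ lies in $[0,1/2]$ and
$\cW_b=\E T_b\uparrow R^*$. Second, with $\operatorname{kl}$ denoting the binary
Kullback--Leibler divergence,
\[
L^{\rm emp}_{N,\alpha}=\min\{p\in[0,a_N]:
N\operatorname{kl}(a_N\Vert p)\leq\log(1/\alpha)\}
\]
is a level-$\alpha$ certificate. Pinsker's inequality gives
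\begin{equation}
L^{\rm emp}_{N,\alpha}\geq a_N-\sqrt{\log(1/\alpha)/(2N)}.
\label{eq:pinsker}
\end{equation}

\emph{Models used to measure accuracy.}
By \emph{the cube} we mean $[0,1]^d$ with Euclidean distance and $d\geq3$. In
Table~\ref{tab:rates}, ``admissible'' means that $m$ has a version in $\cG$, and
``$\beta$-H\"older'' means that it has a version with
$|m(u)-m(v)|\leq H|u-v|^\beta$ for a fixed $H>0$. Statements about H\"older
functions apply to admissible ones with $(\beta,H)=(1,\kappa)$. ``Bounded feature
density'' means that $\mu$ has a Lebesgue density at most a fixed $\Lambda\geq1$.
For a model with exponent $\gamma$, put $\varepsilon(x)=x^{-\gamma}$. In one
case, the admissible model with bounded density and $d=4$, we instead put
$\varepsilon(x)=x^{-1/2}\log(e+x)$. We write $\varepsilon_0$ for the rate function
of the admissible model with bounded density. Unless stated otherwise, constants
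in $\lesssim$ and $\asymp$ depend only on $d$, $\kappa$, and the model.

\emph{Nested partitions.}
Fix nested finite Borel partitions $\cP_0=\{\cU\},\cP_1,\ldots$ such that $\cP_j$
has $K_j$ cells, each of diameter at most $r_j$. Allowing empty cells, we require
that every cell of $\cP_{j-1}$ has the same number $K_j/K_{j-1}\geq2$ of
children. On the cube we use dyadic cells, so $K_j=2^{jd}$ and
$r_j=\sqrt d\,2^{-j}$. Write $p_B=\mu(B)$. Choose a point $u_B$ in each nonempty
cell, and let $g_j$ equal $g(u_B)$ on $B\in\cP_j$. For a signed measure $\eta$,
put $\eta(g)=\int g\,d\eta$ and $\|\eta\|_j=\sum_{B\in\cP_j}|\eta(B)|$.
Telescoping gives the standard multiscale bounds \citep[cf.][]{weed}: for
$g\in\cG$ and $\ell\leq k$,
\begin{equation}
|g-g_k|\leq\kappa r_k,\qquad
|\eta(g_k-g_\ell)|\leq\kappa\sum_{j=\ell+1}^k r_{j-1}\|\eta\|_j.
\label{eq:multi}
\end{equation}
On the cube, suppose that $\eta$ is random and
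$\sum_{B\in\cP_j}\E\eta(B)^2\leq\sigma^2$ for all $j\leq\ell$. Then
$\E\|\eta\|_j\leq\sigma K_j^{1/2}$, and \eqref{eq:multi} yields
\begin{equation}
\E\sup_{g\in\cG}|\eta(g_\ell)|\lesssim 2^{-\ell}K_\ell^{1/2}\sigma.
\label{eq:chain}
\end{equation}
Splitting a geometric sum at $K_j\asymp x$ also gives, for $x\geq1$ and
$a\in\{1/4,1/2\}$,
\begin{equation}
\sum_{j\geq0}2^{-j}\min\{1,(K_j/x)^a\}\lesssim x^{-\min\{a,1/d\}},
\label{eq:sum}
\end{equation}
with an additional factor $\log(e+x)$ when $a=1/d$.

The next proposition uses standard arguments and fixes the benchmark that we will
improve.

\begin{proposition}[Accuracy of expected block minima]
\label{prop:old}
On the cube, $R^*-\cW_b\leq R^*-\E a_b\lesssim b^{-1/d}$ for every law. If the
feature density is at most $\Lambda$ and $m$ is $\kappa'$-Lipschitz with
$\kappa'<\kappa$, then $R^*-\cW_b\geq cR^*b^{-1/d}$ for all large $b$, where
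$c>0$ depends only on $d$, $\Lambda$, and $\kappa-\kappa'$.
\end{proposition}

\begin{proof}
Let $P_b$ be the empirical measure. Expand $(y-g)^2=y^2-2yg+g^2$ and note that
$g^2/2\in\cG$. Apply \eqref{eq:multi} and \eqref{eq:chain} to
$\eta(B)=(P_b-P)(y\mathbf1_B)$ and to $\eta(B)=(P_b-P)(\mathbf1_B)$, with
$\sigma^2=1/b$ and $K_\ell\asymp b$. This gives
$\E\sup_g|(P_b-P)(y-g)^2|\lesssim b^{-1/d}$ and proves the first claim.

For the second, put $\Delta_i=\min\{1,\min_{j\ne i}|U_i-U_j|\}$ and
$c_1=\min\{1,(\kappa-\kappa')/2\}$. The values
$m(U_i)+c_1\Delta_i(Y_i-m(U_i))$ lie in $[0,1]$ and satisfy all pairwise
Lipschitz constraints, so they extend to a decoder in $\cG$. Its loss at
observation $i$ is at most $(1-c_1\Delta_i)(Y_i-m(U_i))^2$. For small $c_2>0$, a
union bound gives $\Pr(\Delta_i\geq c_2b^{-1/d}\mid U_i,Y_i)\geq1/2$. Since
$R^*=\E(Y-m(U))^2$, we obtain
$\cW_b\leq\frac b{b-1}(1-c_1c_2b^{-1/d}/2)R^*$.
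\end{proof}

\section{Risk Lower Bounds from Neighboring Observations}
\label{sec:split}
Throughout this section, $n\geq2$, and $\cZ_0,\cZ_1,\cZ_1',\cZ_2,\cZ_2'$ are
independent iid samples of size $n$. Let $J$ be the smallest integer with
$K_J\geq n^2$.

\subsection{Residuals from a Cyclic Ordering}
Order the cells of $\cP_J$ so that every coarser cell is a run of consecutive
cells. Give each observation an independent variable $\zeta$, uniform on $[0,1]$.
Sort observations first by cell and then by $\zeta$, and close the order into a
cycle. For an observation in $B\in\cP_J$, define
\[
\Theta=\sum_{B'\text{ before }B}p_{B'}+\zeta p_B.
\]
Then $\Theta$ is uniform on the circle $\mathbb R/\mathbb Z$ and induces the same
order almost surely. The statistics below use only this order, which is
observable.

For $i=1,2$, let $F_i(\theta)$ be the average of the targets of the predecessor
and the successor of $\theta$ in $\cZ_i'$. Put $\phi(\theta)=\E F_i(\theta)$.
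Inside expectations, we abbreviate $\phi(\Theta)$ to $\phi$ and $m(U)$ to $m$.
For a bounded function $\psi(u,y)$, define
\[
\nu(\psi)=\E[(Y-\phi)\psi(U,Y)],\qquad
\widehat\nu_i(\psi)=\frac1n\sum_{(U,Y,\Theta)\in\cZ_i}(Y-F_i(\Theta))\psi(U,Y).
\]
On functions of $u$, $\nu$ is a signed measure of total variation at most one.
Finally, let $U'$ be the feature of one of the two neighbors in $\cZ_1'$ of a
fresh observation $(U,Y,\Theta)$, chosen by a fair coin. Put
$\omega^2=\E(m(U)-m(U'))^2$.

\begin{lemma}[Properties of the neighbor residuals]
\label{lem:neighbor}
For every law, the following hold.
\begin{enumerate}
\item $\E\phi^2\leq\E[Y\phi]$.
\item $\E\widehat\nu_i(\psi)=\nu(\psi)$ and
$\Var\widehat\nu_i(\psi)\leq3\E\psi^2/n$.
\item $\nu(\cU)=0$, $\E(\phi-m)^2\leq\omega^2$, and
$\E[(m-\phi)m]=\omega^2/2$. For $j\leq J$,
\begin{equation}
\sum_{B\in\cP_j}\nu(B)^2\leq\omega^2\min\Bigl\{\max_{B\in\cP_j}p_B,\frac1n\Bigr\}.
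\label{eq:flux}
\end{equation}
\end{enumerate}
On the cube, $\omega\lesssim n^{-\beta/d}$ if $m$ is $\beta$-H\"older.
\end{lemma}

\begin{proof}
\emph{Positivity.}
Let $\widetilde m(\theta)=\E[Y\mid\Theta=\theta]$. The gap from $\theta$ to its
successor has density $n(1-x)^{n-1}$. Hence
\[
\phi(\theta)=\int_0^1k(x)\widetilde m(\theta+x)\,dx,\qquad
k(x)=\frac n2\{(1-x)^{n-1}+x^{n-1}\}.
\]
The density $k$ is convex and symmetric about $1/2$. Integrating by parts twice,
its Fourier coefficient at an integer $l\ne0$ equals
$(2\pi l)^{-2}\int_0^1k''(x)(1-\cos2\pi lx)\,dx\geq0$. All its Fourier
coefficients therefore lie in $[0,1]$. Parseval's identity gives
$\int\phi^2\leq\int\widetilde m\phi=\E[Y\phi]$.

\emph{Variance.}
Unbiasedness follows from the independence of $\cZ_i$ and $\cZ_i'$. Given
$\cZ_i'$, the variance of $\widehat\nu_i(\psi)$ is at most $\E\psi^2/n$, and its
mean is $\E[Y\psi]-\int F_i\widetilde\psi$, where
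$\widetilde\psi(\theta)=\E[\psi\mid\Theta=\theta]$. Let $F^+(\theta)$ be the
target of the successor. Deleting point $l$ of $\cZ_i'$ changes $F^+$ by at most
one, and only on the arc $I_l$ joining that point to its predecessor. The
Efron--Stein and Cauchy--Schwarz inequalities give
\[
\Var\int F^+\widetilde\psi
\leq\E\sum_l|I_l|\int_{I_l}\widetilde\psi^2
=\frac2{n+1}\int\widetilde\psi^2\leq\frac2n\E\psi^2.
\]
The equality holds because the arc containing a fixed point has expected length
$2/(n+1)$. The same bound holds for predecessors, and hence for the average
$F_i$. Adding the two variance terms proves the second assertion.

\emph{Cell sums.}
The fresh observation and $\cZ_1'$ form a cycle of $n+1$ iid points, and $(U,U')$
is distributed as a uniformly chosen directed edge of this cycle. In particular,
the pair is exchangeable. Also $\phi=\E[m(U')\mid U,\Theta]$. These two facts and
Jensen's inequality give the first three claims of the third assertion.
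Exchangeability further gives
\[
\nu(B)=\E[(m(U)-m(U'))\mathbf1\{U\in B,\ U'\notin B\}].
\]
At most two of the $2(n+1)$ directed edges leave $B$, so
$\Pr(U\in B,U'\notin B)\leq\min\{p_B,1/n\}$. Applying Cauchy--Schwarz and summing
over $B$ proves \eqref{eq:flux}.

\emph{Neighbor distances.}
By the last probability bound, $\cP_j$ separates $U$ from $U'$ with probability
at most $K_j/n$. Considering the first level that separates them gives, on the
cube,
\[
\E|U-U'|^2\leq r_J^2+\sum_{j=1}^Jr_{j-1}^2\min\{1,K_j/n\}\lesssim n^{-2/d}.
\]
Jensen's inequality then gives $\omega^2\lesssim n^{-2\beta/d}$.
\end{proof}

\subsection{An Upper Bound on the Residual Correlation}
We next bound the correlation between $Y-\phi$ and all decoders simultaneously.
Let $n_B$ be the number of features of $\cZ_0$ in $B$. For $1\leq j\leq J$ and
$B\in\cP_j$, put
\[
k_j=\min\{n,K_j\},\qquad w_B=\frac{n_B}n+\frac1{k_j},\qquad
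W_j=\sum_{B\in\cP_j}w_B=1+\frac{K_j}{k_j}\leq\frac{2K_j}{k_j},
\]
and define
\[
\widehat Q_j=\sum_{B\in\cP_j}\frac{\widehat\nu_1(B)\widehat\nu_2(B)}{w_B},\qquad
\widehat D=\kappa r_J+\kappa\sum_{j=1}^Jr_{j-1}
\min\bigl\{1,(W_j\widehat Q_j)_+^{1/2}\bigr\}.
\]
The sampling error of $\widehat D$ depends on how concentrated $\mu$ is. Let $X$
be the number of unordered pairs in $\cZ_0$ that share a cell of $\cP_J$, and set
\begin{gather*}
\widehat\Lambda=K_J(2X+10^5)\Big/\binom n2,\qquad
\overline D=\widehat D+25\,\mathcal E(\widehat\Lambda),\\
\mathcal E(x)=\kappa\sum_{j=1}^Jr_{j-1}
\min\Bigl\{1,\ 6n^{-1/2}\bigl(K_j\min\{x,1+K_j/n\}\bigr)^{1/4}\Bigr\}.
\end{gather*}

\begin{lemma}[Validity and size of the correction]
\label{lem:collision}
For every law, with probability at least $23/25$,
\begin{equation}
|\nu(g-g_\ell)|\leq\overline D
\quad\text{for all }g\in\cG\text{ and }0\leq\ell\leq J.
\label{eq:Dvalid}
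\end{equation}
On the cube, if $m$ is $\beta$-H\"older, then
\begin{equation}
\E\overline D\lesssim
\begin{cases}
n^{-(1+\beta)/d}+\varepsilon_0(n)&\text{for a bounded feature density},\\
n^{-(d+2\beta)/d^2}+n^{-1/2}&\text{for an arbitrary feature distribution}.
\end{cases}
\label{eq:Dsize}
\end{equation}
\end{lemma}

\begin{proof}
Let $Q_j=\sum_{B\in\cP_j}\nu(B)^2/w_B$, and define $D$ by replacing
$\widehat Q_j$ with $Q_j$ in $\widehat D$. By Cauchy--Schwarz,
$\|\nu\|_j\leq\min\{1,(W_jQ_j)^{1/2}\}$. Thus \eqref{eq:multi} gives
$|\nu(g-g_\ell)|\leq D$ for all $g$ and $\ell$.

\emph{Error at one level.}
Condition on $\cZ_0$ and put $s_j^2=\sum_{B\in\cP_j}p_B^2/(nw_B)^2$. The vectors
$(\widehat\nu_i(B)/\sqrt{w_B})_B$, $i=1,2$, are iid. Their mean $z$ satisfies
$|z|^2=Q_j$. By Lemma~\ref{lem:neighbor}, their covariance matrix satisfies
$\Sigma\preceq\operatorname{diag}(3p_B/(nw_B))$. Their inner product
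$\widehat Q_j$ therefore has mean $Q_j$ and variance
\[
\operatorname{tr}\Sigma^2+2z^\top\Sigma z\leq9s_j^2+6s_jQ_j.
\]
For $Q\geq0$, we have $(\sqrt{x_+}-\sqrt Q)^2\leq|x-Q|$, and for $Q>0$ the left
side is also at most $(x-Q)^2/Q$. Using the first bound if $Q_j\leq3s_j$ and the
second otherwise gives
\begin{equation}
\E\bigl[\bigl((\widehat Q_j)_+^{1/2}-Q_j^{1/2}\bigr)^2\bigm|\cZ_0\bigr]\leq9s_j.
\label{eq:root}
\end{equation}

\emph{Two bounds on $s_j$.}
Put $\Lambda_j=K_j\sum_{B\in\cP_j}p_B^2$. Cauchy--Schwarz within each cell shows
that $\Lambda_j\leq\Lambda_J$. Since $w_B\geq1/k_j$, we obtain
$W_js_j\leq2(K_j\Lambda_J)^{1/2}/n$. On the other hand, $nw_B\geq n_B+1$, and the
binomial law of $n_B$ gives
\[
\E\frac{p_B^2}{(n_B+1)^2}\leq\E\frac{2p_B^2}{(n_B+1)(n_B+2)}\leq\frac2{n^2}.
\]
Consequently, $\E s_j^2\leq\sum_B\min\{p_B^2,2/n^2\}\leq2k_j/n^2$. As
$K_j/k_j\leq1+K_j/n$, the two bounds together give
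\[
W_j\E s_j\leq\frac3n\bigl(K_j\min\{\Lambda_J,1+K_j/n\}\bigr)^{1/2}.
\]
With \eqref{eq:root}, this proves $\E|\widehat D-D|\leq\mathcal E(\Lambda_J)$. By
Markov's inequality, $D\leq\widehat D+25\mathcal E(\Lambda_J)$ except with
probability at most $1/25$.

\emph{Estimating $\Lambda_J$.}
The collision count has mean $\lambda=\binom n2\Lambda_J/K_J$ and satisfies
\[
\Var X\leq\lambda+n(n-1)(n-2)\sum_{B\in\cP_J}p_B^3\leq\lambda+(2\lambda)^{3/2}.
\]
The event $\widehat\Lambda<\Lambda_J$ requires both $\lambda>10^5$ and
$X<\lambda/2$. By Chebyshev's inequality, its probability is then at most
$4/\lambda+12/\sqrt\lambda<1/25$. Since $\mathcal E$ is nondecreasing, this
proves \eqref{eq:Dvalid}.

\emph{Size on the cube.}
We have $\E\overline D\leq\E D+\mathcal E(\Lambda_J)
+25\,\E\mathcal E(\widehat\Lambda)$ and $r_J\lesssim n^{-2/d}$. Suppose first that
the density is bounded. Then \eqref{eq:flux} gives
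$W_jQ_j\leq2\omega^2\min\{\Lambda,K_j/n\}$, so \eqref{eq:sum} gives
$D\lesssim\omega n^{-1/d}+r_J\lesssim n^{-(1+\beta)/d}$. Equation~\eqref{eq:sum}
also gives $\mathcal E(x)\lesssim x^{1/4}\varepsilon_0(n)$ for $x\geq1$. Moreover,
$1\leq\Lambda_J\leq\Lambda$, $\widehat\Lambda\geq1$, and
$\E\widehat\Lambda\lesssim1$ because $K_J\leq2^dn^2$. This proves the first case
of \eqref{eq:Dsize}.

For arbitrary $\mu$, \eqref{eq:flux} gives $W_jQ_j\lesssim K_j/n^{1+2\beta/d}$,
and hence $D\lesssim n^{-(d+2\beta)/d^2}$. Also,
\[
n^{-1/2}\bigl(K_j(1+K_j/n)\bigr)^{1/4}
\leq(K_j/n^2)^{1/4}+(K_j/n^{3/2})^{1/2},
\]
so $\sup_x\mathcal E(x)\lesssim\varepsilon_0(n)+n^{-3/(2d)}\lesssim n^{-3/(2d)}$.
The last quantity equals $n^{-1/2}$ for $d=3$ and is at most
$n^{-(d+2\beta)/d^2}$ for $d\geq4$.
\end{proof}

\subsection{A Corrected Empirical Minimum}
Let $P_n$ be the empirical measure of $\cZ_1$. For $1\leq\ell\leq J$, let
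$f_\ell$ be the function whose value on each cell of $\cP_\ell$ is the average
target of $\cZ_0$ in that cell, or zero if the cell contains no observation.
Define
\[
\lambda_{\ell,g}=(y-g)^2+2(y-f_\ell)(g-g_\ell),\qquad
\widehat v_\ell=P_n(y-f_\ell)^2-\widehat\nu_1(y-2f_\ell).
\]
The added term in $\lambda_{\ell,g}$ removes the benefit of fitting noise within
a cell. The statistics $\widehat v_\ell$ and $\overline D$ bound its effect on
population risk. With $t=20\sqrt{J/n}$, put
\begin{gather*}
A_0=\widehat\nu_1(y)-\frac9{\sqrt n},\qquad
A_\ell=\min_{g\in\cG}P_n\lambda_{\ell,g}
-2\kappa r_\ell(\widehat v_\ell+t)_+^{1/2}-t\quad(1\leq\ell\leq J),\\
A=\max_{0\leq\ell\leq J}A_\ell-2\overline D.
\end{gather*}

\begin{proposition}[A certificate from five samples]
\label{prop:split}
For every law, $\Pr(A>R^*)\leq1/4$. In each model in the first two rows of
Table~\ref{tab:rates}, $\E(R^*-A)_+\lesssim\varepsilon(n)$.
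\end{proposition}

\begin{proof}
\emph{Population inequalities.}
In this step, we condition on $\cZ_0$ and take expectations over a fresh
observation. Put $v_\ell=P(y-f_\ell)^2-\nu(y-2f_\ell)$. Expanding and using
Lemma~\ref{lem:neighbor} gives
\begin{equation}
v_\ell=\E(\phi-f_\ell)^2+\E[Y\phi]-\E\phi^2\geq\E(\phi-f_\ell)^2.
\label{eq:v}
\end{equation}
Since $\nu(\cU)=0$, we have $\nu(g)=\nu(g-g_0)$. On the event \eqref{eq:Dvalid},
it follows that
\begin{align}
R^*&=\E[Y^2-\phi^2]+\E(\phi-g^*)^2-2\nu(g^*)\geq\nu(y)-2\overline D,
\label{eq:pop0}\\
R^*&=P\lambda_{\ell,g^*}-2\E[(\phi-f_\ell)(g^*-g^*_\ell)]-2\nu(g^*-g^*_\ell)
\notag\\
&\geq P\lambda_{\ell,g^*}-2\kappa r_\ell\sqrt{v_\ell}-2\overline D.
\label{eq:pop1}
\end{align}

\emph{Validity.}
Given $\cZ_0$, the statistics $\widehat\nu_1(y)$, $P_n\lambda_{\ell,g^*}$, and
$\widehat v_\ell$ are unbiased for $\nu(y)$, $P\lambda_{\ell,g^*}$, and $v_\ell$.
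Their variances are at most $3/n$, $25/(4n)$, and $(1/2+2\sqrt3)^2/n\leq16/n$.
Here we use Lemma~\ref{lem:neighbor}, $-2\leq\lambda_{\ell,g}\leq3$, and
$|y-2f_\ell|\leq2$. By Chebyshev's inequality and a union bound,
\[
A_0\leq\nu(y),\qquad
P_n\lambda_{\ell,g^*}\leq P\lambda_{\ell,g^*}+t,\qquad
v_\ell\leq\widehat v_\ell+t\qquad(1\leq\ell\leq J),
\]
except with probability at most $1/27+1/64+1/25$. These inequalities,
\eqref{eq:pop0}, and \eqref{eq:pop1} imply $A\leq R^*$. Including the failure of
\eqref{eq:Dvalid}, the total failure probability is less than $1/4$.

\emph{Admissible regression functions.}
If $m\in\cG$, then $R^*=\E[Y^2-m^2]$. Since $\E[Y\phi]=\E[m\phi]$,
Lemma~\ref{lem:neighbor} gives $\nu(y)=R^*+\omega^2/2$. Hence
$\E(R^*-A_0)_+\lesssim n^{-1/2}$, and \eqref{eq:Dsize} with $\beta=1$ proves the
claim.

\emph{H\"older regression functions.}
Choose $\ell=\lceil\log_2n/(d+2\beta)\rceil\leq J$ and put $h=2^{-\ell}$, so that
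$K_\ell/n\asymp h^{2\beta}$. Because $d\geq3$ and $\beta>0$,
\begin{equation}
\frac{1+\beta}{d+2\beta}<\min\Bigl\{\frac12,\frac{1+\beta}d\Bigr\}.
\label{eq:slack}
\end{equation}
By \eqref{eq:Dsize} and \eqref{eq:slack}, it suffices to prove
$\E(R^*-A_\ell)_+\lesssim h^{1+\beta}$.

Given the features of $\cZ_0$, the mean squared error of $f_\ell$ at a point of
$B\in\cP_\ell$ is at most $H^2r_\ell^{2\beta}+1/(n_B+1)$. Since
$\E[p_B/(n_B+1)]\leq1/n$,
\begin{equation}
\E\,\mu(f_\ell-m)^2\leq H^2r_\ell^{2\beta}+K_\ell/n\lesssim h^{2\beta}.
\label{eq:pilot}
\end{equation}
Moreover, $\E[Y\phi]-\E\phi^2=\omega^2/2-\E(m-\phi)^2$, so \eqref{eq:v} gives
$v_\ell\leq2\mu(f_\ell-m)^2+3\omega^2$. We also have $\omega\lesssim h^\beta$,
$\E|\widehat v_\ell-v_\ell|\leq t$, and, by \eqref{eq:slack},
$t\lesssim h^{1+\beta}\leq h^{2\beta}$. The two terms subtracted in $A_\ell$
therefore have expectation $\lesssim h^{1+\beta}$.

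To bound the minimum in $A_\ell$, write
\[
\lambda_{\ell,g}=y^2-m^2+(m-g)^2-2(y-m)g_\ell+2(m-f_\ell)(g-g_\ell).
\]
With $s=m-g^*$, we have $(m-g)^2\geq s^2-2s(g-g^*)$. Consequently,
\begin{align*}
\min_gP_n\lambda_{\ell,g}\geq{}&P_n(y^2-m^2+s^2)-2\sup_gP_n[s(g-g^*)]\\
&-2\sup_g|P_n[(y-m)g_\ell]|-2\kappa r_\ell P_n|m-f_\ell|.
\end{align*}
The first term has mean $R^*$ and standard deviation $\lesssim n^{-1/2}$. The
three subtracted terms are nonnegative, and each has expectation
$\lesssim h^{1+\beta}$. For the first of them, use Lemma~\ref{lem:entropy} in the
appendix and \eqref{eq:slack}. For the second, use \eqref{eq:chain} with
$\sigma^2=1/n$. For the third, use \eqref{eq:pilot}.
\end{proof}

\section{A Faster Hierarchy of Risk Lower Bounds}

\subsection{Population Confidence Bounds}
Given $N$ observations and $\alpha\in(0,1)$, put $k=\lceil8\log(2/\alpha)\rceil$
and $n=\lfloor N/(5k)\rfloor$. If $n\geq2$, compute $A$ on $k$ disjoint groups of
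$5n$ observations, and let $A^{\rm med}$ be the median of the results. Otherwise
put $A^{\rm med}=0$. Define
\[
L_{N,\alpha}=\min\bigl\{1,\max\{A^{\rm med},L^{\rm emp}_{N,\alpha/2}\}\bigr\}.
\]

\begin{theorem}[An adaptive distribution-free certificate]
\label{thm:certificate}
On every compact metric feature space, $L_{N,\alpha}$ is a level-$\alpha$
certificate and $L_{N,\alpha}\geq L^{\rm emp}_{N,\alpha/2}$. For each model in
Table~\ref{tab:rates}, there is a constant $C$, independent of $N$ and $\alpha$,
such that every law in the model satisfies
\[
\Pr\left\{R^*-L_{N,\alpha}\leq
C\,\varepsilon\!\left(\frac N{\log(2/\alpha)}\right)\right\}\geq1-\alpha.
\]
\end{theorem}

\begin{proof}
If $k$ independent events each have probability at most $1/4$, Hoeffding's
inequality bounds the probability that at least half occur by
$e^{-k/8}\leq\alpha/2$. Proposition~\ref{prop:split} thus gives
$\Pr(A^{\rm med}>R^*)\leq\alpha/2$, and a union bound proves validity. The
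comparison with $L^{\rm emp}_{N,\alpha/2}$ holds because that bound lies in
$[0,1]$.

If $n<2$, then $N/\log(2/\alpha)$ is bounded by an absolute constant, and the
accuracy claim is trivial for large $C$. Otherwise $n\asymp N/\log(2/\alpha)$.
For the first two rows, Proposition~\ref{prop:split} and Markov's inequality give
$\Pr(R^*-A>C'\varepsilon(n))\leq1/4$ for some $C'$, and the same median argument
applies. For the last row, one observation changes $a_N$ by at most $1/N$. The
bounded-differences inequality gives
$a_N\geq\E a_N-\sqrt{\log(1/\alpha)/(2N)}$ with probability at least $1-\alpha$.
Proposition~\ref{prop:old} and \eqref{eq:pinsker} complete the proof.
\end{proof}

\subsection{Block Scores, Monotonicity, and Rates}
The expectations of these certificates need not increase with the sample size.
We restore monotonicity by comparing each certificate with the average score of
the smaller subblocks. For $b\geq2$, let $\overline L_b$ be the average of
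$L_{b,b^{-3}}$ over all orderings of the block and over the auxiliary variables
$\zeta$. Define
\begin{equation}
S_2=\overline L_2-2^{-1/2},\qquad
S_b=\max\Bigl\{\frac1b\sum_{i=1}^bS_{b-1}^{(i)},\ \overline L_b-b^{-1/2}\Bigr\}
\quad(b\geq3),
\label{eq:score}
\end{equation}
where $S_{b-1}^{(i)}$ is computed without observation $i$. Each $S_b$ is a
deterministic symmetric function of the block. Repeated maximization creates an
upward bias, and the proof below shows that subtracting $b^{-1/2}$ is enough to
offset it.

\begin{theorem}[Faster blockwise risk hierarchy]
\label{thm:hierarchy}
Let $\cV_b=\E S_b$. On every compact metric feature space and for every law, the
following hold.
\begin{enumerate}
\item $|S_b|\leq1$ and $S_b\geq T_b-4\sqrt{\log b/b}$.
\item For $2\leq k\leq b$, the average of $S_k$ over all subblocks of size $k$ is
at most $S_b$.
\item $\cV_b\leq R^*$ and $\E(S_b-R^*)_+^2\leq1/b$.
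\item $\cV_2\leq\cV_3\leq\cdots$ and $\cV_b\to R^*$.
\end{enumerate}
Uniformly over each model in Table~\ref{tab:rates},
\begin{equation}
0\leq R^*-\cV_b\lesssim\varepsilon(b/\log b).
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Range and subset comparison.}
Since $0\leq\overline L_b\leq1$, induction gives $|S_b|\leq1$. By
\eqref{eq:pinsker} and $T_b-a_b\leq1/(2b)$,
\[
S_b\geq T_b-\frac1{2b}-\sqrt{\frac{\log(2b^3)}{2b}}-\frac1{\sqrt b}
\geq T_b-4\sqrt{\frac{\log b}b}.
\]
The second assertion follows by iterating \eqref{eq:score}.

\emph{Risk bound.}
Put $X_b=(S_b-R^*+b^{-1/2})_+$ and $O_b=(\overline L_b-R^*)_+$.
Theorem~\ref{thm:certificate} and Jensen's inequality give $\E O_b^2\leq b^{-3}$.
We prove by induction that
\begin{equation}
b\,\E X_b^2\leq\sum_{j=2}^bj^{-2}<1.
\label{eq:induction}
\end{equation}
This holds for $b=2$ because $X_2=O_2$. For $b\geq3$, let
$\overline X=b^{-1}\sum_iX_{b-1}^{(i)}$, $x=\E X_{b-1}$, and
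$c=(b-1)^{-1/2}-b^{-1/2}$. By \eqref{eq:score},
$X_b\leq\max\{(\overline X-c)_+,O_b\}$. Since
$(\overline X-c)_+\leq|\overline X-\min\{c,x\}|$,
\[
\E X_b^2\leq\Var\overline X+(x-c)_+^2+b^{-3}.
\]
A U-statistic of order $k$ on $b$ observations has variance at most $k/b$ times
that of its kernel \citep{hoeffding}. Thus
$\Var\overline X\leq\frac{b-1}b\Var X_{b-1}$. The induction hypothesis gives
$x\leq(b-1)^{-1/2}$, so $c\geq x(1-\sqrt{(b-1)/b})$ and
$(x-c)_+^2\leq\frac{b-1}bx^2$. Therefore
$b\,\E X_b^2\leq(b-1)\E X_{b-1}^2+b^{-2}$, which proves \eqref{eq:induction}. It
follows that $\E(S_b-R^*)_+^2\leq1/b$ and
$\cV_b\leq R^*-b^{-1/2}+\E X_b\leq R^*$.

\emph{Convergence and rates.}
Taking expectations in the second assertion gives monotonicity. The first
assertion and $\cW_b\to R^*$ give convergence. Finally,
Theorem~\ref{thm:certificate} gives
$R^*-\cV_b\leq C\varepsilon(b/\log(2b^3))+b^{-3}+b^{-1/2}$, which proves
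\eqref{eq:rate}.
\end{proof}

\emph{Interpreting the rates.}
Let $d\geq5$, and fix a law with $R^*>0$ that satisfies the conditions of the
second part of Proposition~\ref{prop:old}. Consider an MSE threshold
$\tau=R^*-\Delta$ with $\Delta$ small. The inequality $\cW_b>\tau$ requires $b$
to be at least of order $\Delta^{-d}$. In contrast, $L_{N,\alpha}>\tau$ holds
with probability at least $1-\alpha$ once $N$ exceeds a constant times
$\Delta^{-d/2}\log(2/\alpha)$. The improvement thus occurs at each of these laws,
and not only in the worst case.

\section{Limits of Distribution-Free Certification}
Let $\Lambda^{(d)}$ be $4^d$ divided by the volume of the Euclidean unit ball. In
this section, density bounds satisfy $\Lambda\geq\Lambda^{(d)}$. In the H\"older
row with $\beta=1$, we require $H>\kappa$, since otherwise the regression
function is admissible.

\begin{theorem}[Optimality of the exponents]
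\label{thm:limits}
Let $\mathcal M$ be a model in Table~\ref{tab:rates} with exponent $\gamma$. Fix
$\alpha\in(0,1)$, and let $L_N$ be any sequence of level-$\alpha$ certificates.
For every $\gamma'>\gamma$,
\[
\liminf_{N\to\infty}\ \sup_{P\in\mathcal M}
\Pr\{R^*-L_N\geq N^{-\gamma'}\}\geq1-\alpha.
\]
In the admissible model with bounded density, $N^{-\gamma'}$ can be replaced by
any positive sequence that is $o(N^{-\gamma})$.
\end{theorem}

\begin{proof}
Call a sequence $t_N$ \emph{unresolvable} if there are priors $\Pi_0$ on
$\mathcal M$, priors $\Pi_1$ on all laws, and numbers $c_N$ such that
\[
\Pi_0(R^*\geq c_N+t_N)\to1,\qquad\Pi_1(R^*\leq c_N)\to1,
\]
and the total variation distance between the two mixture laws of the sample tends
to zero. Validity then gives $L_N\leq c_N$ with probability at least
$1-\alpha-o(1)$ under the second mixture, and hence under the first. It therefore
suffices to find unresolvable sequences of the required orders.

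All targets below take values in $\{0,1\}$. We specify Lipschitz and H\"older
functions on subsets of the cube; McShane's extension followed by clipping to
$[0,1]$ preserves their constants. We write $h=2^{-\ell}$ and $M=K_\ell=h^{-d}$,
with $\ell\to\infty$ chosen separately in each case. The number $\delta>0$ is
fixed and arbitrarily small, and constants may depend on it.

\emph{The exponent $1/2$.}
Let $U$ be uniform and let $Y$ be independent of $U$, with mean $1/4$ under
$\Pi_0$ and $1/4-2t_N$ under $\Pi_1$. The optimal risks differ by at least $t_N$,
and the Kullback--Leibler divergence between the samples is $O(Nt_N^2)$. Every
$t_N=o(N^{-1/2})$ is thus unresolvable.

\emph{A family with explicit optimal risk.}
Let $U$ be uniform on the union of the balls of radius $h/4$ centered in the
cells of $\cP_\ell$. Its density is $\Lambda^{(d)}$, and distinct balls are at
least $h/2$ apart. On each ball, let $\xi(u)\in[-1,1]$ be the first coordinate of
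$u$ relative to the center, divided by $h/4$. Put $\sigma^2=\E\xi(U)^2=1/(d+2)$.
On the ball in cell $B$, set $m=1/2+z_B\xi$, where $|z_B|\leq1/2$. Then
\begin{equation}
R^*=\frac14-\frac{\sigma^2}M\sum_B\Psi(z_B),\qquad
\Psi(z)=z^2-(|z|-\kappa h/4)_+^2.
\label{eq:huber}
\end{equation}
To see this, let $\bar z_B$ be $z_B$ clipped to $[-\kappa h/4,\kappa h/4]$. The
function $\bar g=1/2+\bar z_B\xi$ is $\kappa$-Lipschitz on the union of the
balls. For $g\in\cG$, reflection in the first coordinate gives
$|\E[\xi g\mid U\in B]|\leq\sigma^2\kappa h/4$. Hence
\[
\E[(m-\bar g)(g-\bar g)\mid U\in B]
=(z_B-\bar z_B)\bigl(\E[\xi g\mid U\in B]-\bar z_B\sigma^2\bigr)\leq0.
\]
Thus $\bar g$ is optimal, and evaluating its risk gives \eqref{eq:huber}.

\emph{The exponent $2/d$.}
This step uses the birthday argument of \citet{muller}. Under $\Pi_0$, take
$z_B=0$. Under $\Pi_1$, take independent uniform $z_B\in\{-1/2,1/2\}$. Given
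features in distinct balls, the targets are independent fair coins under both
mixtures. The total variation distance is therefore at most $N^2/M$. By
\eqref{eq:huber}, the optimal risks differ by order $h=M^{-1/d}$. Letting
$M/N^2\to\infty$ sufficiently slowly shows that every $t_N=o(N^{-2/d})$ is
unresolvable.

\emph{The exponents $(1+\beta)/(d+2\beta)$ and $1/d$.}
We treat the unrestricted row as the case $\beta=0$, $H=1$. Put
$z=2^{\beta-1}H(h/4)^\beta$ and $z_B=z\theta_B$, where $|\theta_B|\leq1$. On the
support of $U$,
\[
|m(u)-m(v)|\leq z\min\{2,4|u-v|/h\}\leq H|u-v|^\beta.
\]
As $h\to0$, the function $\theta\mapsto\Psi(z\theta)/h^{1+\beta}$ converges
uniformly on $[-1,1]$ to a limit $\Psi_0$. This limit is a positive multiple of
$|\theta|$ if $\beta<1$, and of $H^2\theta^2-(H|\theta|-\kappa)_+^2$ if
$\beta=1$. In neither case is it a polynomial on $[-1,1]$. For every $k$, it
therefore has a nonzero divided difference of order $k+1$. Normalizing the
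positive and negative weights of this divided difference gives probability
measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $k$ and with
$\pi_0(\Psi_0)<\pi_1(\Psi_0)$. Under $\Pi_i$, draw the $\theta_B$ independently
from $\pi_i$. By \eqref{eq:huber} and the law of large numbers, the optimal risks
are separated by order $h^{1+\beta}$.

Choose $h^{d+2\beta}\asymp N^{-1-\delta}$ and condition on the features. In a ball
containing $N_B$ observations, the targets have density
$\prod_i\{1+2z\theta_B\xi(U_i)(2Y_i-1)\}$ relative to fair coins. Expand this
product in the orthonormal monomials in the signs $2Y_i-1$. Terms of degree at
most $k$ have the same mean under $\pi_0$ and $\pi_1$. The squared $L^2$ distance
between the two mixture densities is thus at most
$4\sum_{j>k}\binom{N_B}j(2z)^{2j}$. Since $\E\binom{N_B}j\leq(N/M)^j$, summing
over balls bounds the total variation distance by
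\[
M\Bigl(\sum_{j>k}(4z^2N/M)^j\Bigr)^{1/2}.
\]
Here $4z^2N/M\asymp N^{-\delta}$ and $M\lesssim N^{1+\delta}$, so the bound tends
to zero for a large fixed $k$. A sequence of order
$N^{-(1+\delta)(1+\beta)/(d+2\beta)}$ is therefore unresolvable.

\emph{The exponent $(d+2\beta)/d^2$.}
Let $0<\beta\leq1$, with $(\beta,H)=(1,\kappa)$ in the admissible row. For $d=3$,
this exponent is never the minimum in the table, so assume $d\geq4$. Choose
$M\asymp N^{1+\delta}$, and fix $k$ such that $M(N/M)^{k+1}\to0$. In each cell of
$\cP_\ell$, place a cubic grid of $S\asymp h^{-2\beta}$ sites inside the
concentric cube of side $h/2$, with spacing
\[
h'=hS^{-1/d}/2\asymp h^{1+2\beta/d}.
\]
A \emph{configuration} is a law $q$ of a site in one cell and a binary target.
Call it \emph{rough} if the site is uniform and the target is a function of the
site. Let $\pi$ be the uniform distribution on rough configurations. Call a
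configuration \emph{smooth} if, at each site $x$ in its support,
\[
|m(x)-1/2|\leq\tau_x:=\tfrac12\min\{H,1\}\,\Delta_x^\beta,
\]
where $\Delta_x$ is the smaller of $h/2$ and the distance from $x$ to the other
sites in the support. Sites in different cells are at least $h/2$ apart. Any law
with a smooth configuration in every cell therefore belongs to $\mathcal M$.

We claim that there is a finitely supported signed measure $\chi$ on smooth
configurations, with total variation norm $\|\chi\|$, such that
\begin{equation}
\int q^{\otimes k}\,d\chi(q)=\int q^{\otimes k}\,d\pi(q),\qquad
\|\chi\|\lesssim(\log N)^k.
\label{eq:signed}
\end{equation}

\emph{Construction of $\chi$.}
Under $\int q^{\otimes k}d\pi$, the sites $u_1,\ldots,u_k$ are independent and
uniform. Fix them, and let $x_1,\ldots,x_p$ be their distinct values, with
multiplicities $k_1,\ldots,k_p$. Compute $\Delta_{x_i}$ and $\tau_{x_i}$ relative
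to this set. The groups of targets at distinct sites are independent. The group
at $x_i$ has law
\[
\tfrac12\{G_i(1/2)+G_i(-1/2)\},\qquad G_i(\theta)=\Ber(1/2+\theta)^{\otimes k_i}.
\]
If $k_i=1$, this law is $G_i(0)$. If $k_i\geq2$, interpolate the polynomial $G_i$
at $k_i+1$ equally spaced points spanning $[-\tau_{x_i},\tau_{x_i}]$. Lagrange's
formula expresses the law as a signed combination of the values at these points,
with absolute coefficient sum $\lesssim\tau_{x_i}^{-k_i}$.

Multiplying these expansions writes $\int q^{\otimes k}d\pi$ as a signed
combination of products $q_1\otimes\cdots\otimes q_k$. Here $q_l$ is concentrated
at site $u_l$ and has target mean $1/2+\theta_{u_l}$, with
$|\theta_x|\leq\tau_x$. The combination is invariant under permutations, so we
may symmetrize each product. By the polarization identity, the symmetrized
product equals
\[
\frac1{k!}\sum_{\varnothing\ne I\subseteq\{1,\ldots,k\}}
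(-1)^{k-|I|}|I|^k\Bigl(\frac1{|I|}\sum_{l\in I}q_l\Bigr)^{\otimes k}.
\]
Each average in this formula is smooth, because removing sites cannot decrease
$\Delta_x$. This defines $\chi$ and proves the identity in \eqref{eq:signed}.

For the norm bound, fix one of the finitely many patterns of coincidences among
$u_1,\ldots,u_k$. Its contribution to $\|\chi\|$ is at most a constant times
\[
S^{-p}\sum_{x_1,\ldots,x_p\text{ distinct}}\ \prod_{i:k_i\geq2}
S^{1-k_i}\tau_{x_i}^{-k_i}.
\]
Since $\Delta_x\geq h'$, we have $S\tau_x\gtrsim h^{-\beta(1-2\beta/d)}\geq1$.
Each factor is therefore
$\lesssim S^{-1}\tau_{x_i}^{-2}\lesssim(h/\Delta_{x_i})^{2\beta}$. For $p=1$, the
contribution is bounded. For $p\geq2$, put $w(x,x')=h/\min\{h/2,|x-x'|\}\geq1$. A
minimum spanning tree of $x_1,\ldots,x_p$ contains a shortest edge at every
vertex, and each edge has two endpoints. As $4\beta\leq d$,
\[
\prod_{i=1}^p(h/\Delta_{x_i})^{2\beta}
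\leq\sum_{\mathcal T}\prod_{\{i,j\}\in\mathcal T}w(x_i,x_j)^d,
\]
where $\mathcal T$ ranges over all trees on $\{1,\ldots,p\}$. For every site $x$,
\[
\frac1S\sum_{x'\ne x}w(x,x')^d\lesssim
1+\sum_{v\in\mathbb Z^d,\ 0<|v|\leq\sqrt dS^{1/d}}|v|^{-d}\lesssim\log N.
\]
Summing out the leaves of each tree one at a time completes the proof of
\eqref{eq:signed}.

\emph{The resulting priors.}
The distribution $\pi$ is invariant under $Y\mapsto1-Y$. By averaging, we may
assume that $\chi$ is also invariant, and then so are its positive and negative
parts $\chi^\pm$. Let $V$ be the mass of $\chi^+$. By \eqref{eq:signed}, $\chi$
has total mass one, so
\[
\pi_0=\chi^+/V,\qquad\pi_1=(\pi+\chi^-)/V
\]
are probability measures with equal tensor moments up to order $k$. Under
$\Pi_i$, give every cell mass $1/M$ and draw its configuration independently from
$\pi_i$. The two sample laws agree on the event that no cell receives more than
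$k$ observations. Their total variation distance is thus at most
$M(N/M)^{k+1}\to0$.

Under $\Pi_0$, put $\eta=(m-1/2)\mu$. Its masses on the cells of $\cP_\ell$ are
independent, centered, and bounded by $h^\beta/M$, and its total variation is at
most $h^\beta$. Equations~\eqref{eq:multi} and \eqref{eq:chain} give
$\E\sup_g|\eta(g)|\lesssim h^{1+\beta}$. Since $R(g)\geq1/4-2\eta(g-1/2)$, the
nonnegative quantity $1/4-R^*$ has expectation $\lesssim h^{1+\beta}=o(h'/V)$.

Under $\Pi_1$, at least $M/(2V)$ cells are rough with probability tending to one.
At their sites, predict $1/2\pm\kappa h'/2$ in the direction of the target, and
predict $1/2$ at all other sites. These predictions are $\kappa$-Lipschitz, so
$R^*\leq1/4-\kappa h'/(8V)$ for large $N$. Therefore
\[
t_N=\frac{\kappa h'}{16V}\gtrsim\frac{N^{-(1+\delta)(d+2\beta)/d^2}}{(\log N)^k}
\]
is unresolvable. The earlier constructions also apply when the feature
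distribution is arbitrary. Since $\delta$ can be arbitrarily small, all entries
of the table are covered.
\end{proof}

\emph{Consequence for block scores.}
Suppose that scores $S_b'$ satisfy $\E(S_b'-R^*)_+^2\leq C/b$ under every law, as
the scores $S_b$ do. Then $S_b'-2\sqrt{C/b}$ is a level-$1/4$ certificate. If
$\gamma<\gamma'<1/2$, Theorem~\ref{thm:limits} gives, for all large $b$,
\[
\sup_{P\in\mathcal M}(R^*-\E S_b')
\geq\tfrac12\bigl(b^{-\gamma'}-2\sqrt{C/b}\bigr)-\sqrt{C/b}
\geq\tfrac14b^{-\gamma'}.
\]
Whenever $\gamma<1/2$, the exponent in \eqref{eq:rate} is therefore optimal among
all such scores.

\section{Discussion and Limitations}

\emph{Comparison with block minima.}
The score $S_b$ can be smaller than $T_b$, by at most $4\sqrt{\log b/b}$. The
sequence $\max\{\cW_b,\cV_b\}$ is a nondecreasing hierarchy that dominates
$\cW_b$ exactly and satisfies \eqref{eq:rate}. Similarly, $L_{N,\alpha}$ retains
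the empirical-risk certificate at half the failure probability. It can be
included in the simultaneous guarantees of \citet{kk} by the same union bound.
For $d\leq2$, the argument of Proposition~\ref{prop:old} already gives
$b^{-1/2}$ up to a logarithm, which is why we consider $d\geq3$.

\emph{Computation.}
The statistic $A_0-2\overline D$, which suffices for the admissible row, requires
only sorting and sums over occupied cells. Each remaining $A_\ell$ requires a
convex quadratic program in at most $2n$ variables. Replacing its minimum by a
verified lower bound preserves validity. The recursion \eqref{eq:score} involves
all subblocks and is not an efficient algorithm, but it is not needed to compute
$L_{N,\alpha}$.

\emph{Constants and sharpness.}
The constants are conservative, and we make no claim of improvement at moderate
sample sizes. At fixed $\alpha$, the order of the certificate is exact in the
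admissible model with bounded density when $d\ne4$. In general, we determine the
exponent and leave subpolynomial factors open. All results assume iid
observations and bounded targets.

\section{Conclusion}
We constructed a monotone, distribution-free hierarchy of lower bounds on optimal
Lipschitz class risk. On the cube, it improves the exponent $1/d$ of block
least-squares scores under any H\"older condition on the regression function and
for any feature distribution. One confidence bound attains all exponents in
Table~\ref{tab:rates} without knowing the model, and no distribution-free
certificate attains a larger one.

\appendix
\section{Fluctuations of the Approximation Residual}
\label{app:entropy}
Write $\mathcal H(\eta,\mathcal F)$ for the logarithm of the covering number of
$\mathcal F$ at radius $\eta$ in the uniform norm. We use three standard results.
Uniformly bounded, uniformly Lipschitz functions on $[0,1]^d$ satisfy
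$\mathcal H\lesssim\eta^{-d}$ \citep{kolmogorov}. If they are also concave, then
$\mathcal H\lesssim\eta^{-d/2}$ \citep{bronshtein}. Finally, for functions bounded
by one and $0<\tau<1$, symmetrization and the truncated form of Dudley's bound
\citep[see][]{luxburg} give
\begin{equation}
\E\sup_{f\in\mathcal F}|(P_n-P)f|\lesssim
\tau+n^{-1/2}\int_\tau^1\sqrt{1+\mathcal H(\delta,\mathcal F)}\,d\delta.
\label{eq:dudley}
\end{equation}

\begin{lemma}[Residual correlation for H\"older regression functions]
\label{lem:entropy}
On the cube, let $m$ be $\beta$-H\"older with $0<\beta\leq1$, and put $s=m-g^*$.
For every feature distribution and every $n\geq2$,
\[
\E\sup_{g\in\cG}P_n[s(g-g^*)]\lesssim(\log n)^3\,n^{-\min\{1/2,(1+\beta)/d\}}.
\]
\end{lemma}

\begin{proof}
\emph{Reduction to envelopes.}
For $g\in\cG$, define
\[
g^\uparrow(u)=\min\Bigl\{1,\inf_{s(v)\leq0}[g(v)+\kappa|u-v|]\Bigr\},\qquad
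\widetilde g(v)=\max\Bigl\{0,\sup_{s(u)>0}[g^\uparrow(u)-\kappa|u-v|]\Bigr\},
\]
with $\inf\varnothing=+\infty$ and $\sup\varnothing=-\infty$. Both functions
belong to $\cG$. We have $g^\uparrow\geq g$, with equality on $\{s\leq0\}$, and
$\widetilde g\leq g^\uparrow$, with equality on $\{s>0\}$. Hence
$sg\leq s\widetilde g$ everywhere. Since $g^*$ is the $L^2(\mu)$ projection of $m$
onto the convex set $\cG$, we also have $P[s(\widetilde g-g^*)]\leq0$. Thus
$P_n[s(g-g^*)]\leq(P_n-P)[s(\widetilde g-g^*)]$. The term involving $g^*$ on the
right has mean zero, so it suffices to bound $\E\sup_g(P_n-P)(s\widetilde g)$.

\emph{Semiconcavity on each layer.}
The function $s$ is $\beta$-H\"older with some constant $1\leq H'\lesssim1$.
Consider the $O(\log n)$ layers $E=\{2^{-i-1}<\pm s\leq2^{-i}\}$,
$0\leq i\leq\log_2n$. Outside them, $|s|\leq1/n$, which contributes at most
$2/n$. Fix a layer and put $t=(2^{-i-1}/H')^{1/\beta}\leq1$. A positive layer is
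at distance at least $t$ from $\{s\leq0\}$, and a negative layer is at distance at
least $t$ from $\{s>0\}$. On the layer, we may therefore replace the norm in the
formula for $g^\uparrow$ or $\widetilde g$, respectively, by
\[
|x|_t=\frac{t^2+|x|^2-(|x|-t)_+^2}{2t}.
\]
This function is nonnegative and $1$-Lipschitz, equals $|x|$ for $|x|\geq t$, and
becomes concave after subtracting $|x|^2/(2t)$. Infima preserve Lipschitz bounds
and concavity. Consequently, on $E$, either $\widetilde g$ or $1-\widetilde g$,
according to the sign of the layer, agrees with a member of
\[
\mathcal C_t=\{f\in\cG:\ u\mapsto f(u)-\kappa|u|^2/(2t)\text{ is concave}\}.
\]

\emph{Entropy.}
For $\eta\geq t$, we use $\mathcal H(\eta,\mathcal C_t)\lesssim\eta^{-d}$. For
$\eta<t$, split the cube into $\lceil1/t\rceil^d$ cubes of side $t'\in[t/2,t]$.
On a cube with corner $c$, the rescaled function
\[
x\mapsto\frac{f(c+t'x)-f(c)}{t'}-\frac{\kappa t'|x|^2}{2t},\qquad x\in[0,1]^d,
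\]
is concave, bounded, and Lipschitz, with constants independent of $t$. Covering
these functions at radius $\eta/(2t')$ and the values $f(c)$ at radius $\eta/2$
gives
\[
\mathcal H(\eta,\mathcal C_t)\lesssim t^{-d}\{(t/\eta)^{d/2}+\log(2/\eta)\}
\lesssim(t\eta)^{-d/2}\log(2/\eta).
\]
An $\eta$-cover of $\mathcal C_t$ yields a $\delta$-cover of
$\mathcal F_E=\{s\widetilde g\mathbf1_E:g\in\cG\}$, where
$\delta=2^{-i}\eta=2H't^\beta\eta$. If $\eta\geq t$, then
$\delta\lesssim\eta^{1+\beta}$. If $\eta<t$, then
$\delta\lesssim(t\eta)^{(1+\beta)/2}$, because $\beta\leq1$. Since
$\delta\leq\eta$, both cases give
\[
\mathcal H(\delta,\mathcal F_E)\lesssim\delta^{-d/(1+\beta)}\log(2/\delta),
\qquad0<\delta\leq1,
\]
uniformly over layers. Equation~\eqref{eq:dudley} with $\tau=n^{-(1+\beta)/d}$
bounds the contribution of one layer by a constant times
$(\log n)^{3/2}n^{-\min\{1/2,(1+\beta)/d\}}$. Summing over the layers proves the
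lemma.
\end{proof}

\end{document}
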